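# The Exact Recovery Threshold of the Dense High-Dimensional Latent Space Model with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact recovery threshold of the symmetric two-community Latent Space Model (LSM) whose latent vectors have means $\pm\mu$ and a general covariance matrix $\Sigma$. We work in the dense high-dimensional regime: $\operatorname{tr}\Sigma$ is of constant order, $\|\Sigma\|$ and $|\mu|$ are polynomially small, and the dimension is at most $n^{1-c}$. The threshold is $\Gamma=2\log n$, where $\Gamma$ is an explicit integral against the semicircle law. Below it, every estimator fails with high probability. Above it, a polynomial-time algorithm succeeds without knowing any parameter.

## 1 Introduction

Community detection asks for the hidden groups in a network. The theory is most complete for the Stochastic Block Model (SBM), where exact recovery has a sharp threshold [Abbe et al., 2016, Mossel et al., 2016] that semidefinite programming (SDP) attains [Hajek et al., 2016, Bandeira, 2018]. In the SBM, however, all members of a community are alike. The Latent Space Model of Hoff et al. [2002] gives each node an unobserved vector, and makes nodes with nearby vectors more likely to be connected.

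Ke and Honorio [2019] studied exact recovery when the latent vectors come from two spherical Gaussians and edges appear with probability $\exp(-|x_i-x_j|^2)$. Their necessary and sufficient conditions do not match. They asked whether there is a phase transition, and what happens for a non-diagonal covariance matrix.

Related work covers neighbouring problems. For spherical mixtures with thresholded inner products, Li and Schramm [2023] proved almost exact recovery, and Fernandez V and Zhu [2026] proved exact recovery under conditions with unspecified constants. Both papers also treat sparse graphs. Mao and Muthukumar [2026] estimate inner products in an anisotropic model without communities. Sharp thresholds are known when positions are observed, both for geometric graphs [Gaudio et al., 2024] and for Gaussian mixtures [Ndaoud, 2022]. For an observed mixture with unknown covariance, Davis et al. [2021] attain the threshold $\mu^\top\Sigma^{-1}\mu=2\log n$ by an integer program. They conjecture that efficient clustering is impossible in general when $d\ll n\ll d^2$.

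We answer both questions of Ke and Honorio in the regime
$$\operatorname{tr}\Sigma\asymp1,\qquad \|\Sigma+\mu\mu^\top\|\le n^{-c},\qquad d\le n^{1-c}.$$
The condition number of $\Sigma$ and the direction of $\mu$ are unrestricted. Exact recovery is impossible if $\Gamma\le(2-\varepsilon)\log n$ (Theorem 1), and is achieved in polynomial time if $\Gamma\ge(2+\varepsilon)\log n$ (Theorem 2). Here
$$\Gamma=\int_{-2}^{2}\left(\int\frac{\nu(d\beta)}{1-t\beta+\beta^2}\right)^{-1}\frac{\sqrt{4-t^2}}{2\pi}\,dt,$$
and $\nu$ is a spectral measure of the pair $(\mu,\Sigma)$, defined in Section 2.

Three features distinguish this result from the SBM and from observed mixtures. First, there is no hard phase, although the covariance is unknown and $d$ may be far above $\sqrt n$. Second, the oracle argument that reveals the other latent vectors gives the wrong threshold. Part of the geometry can be learned only partially, and the semicircle integral measures the loss. Third, minimum bisection and its SDP can fail even when $\Gamma$ is a power of $n$.

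Section 2 defines the model and $\Gamma$. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 proves the last two claims above. The Appendix collects technical lemmas.

## 2 Preliminaries

**Definition 1** (Symmetric LSM with general covariance). Let $n$ be even, $\mu\in\mathbb R^d\setminus\{0\}$ and $\Sigma\succ0$. Draw $y$ uniformly from the vectors in $\{\pm1\}^n$ with zero sum. Draw $x_i\sim N(y_i\mu,\Sigma)$ independently. Given these vectors, each pair $i\ne j$ is an edge independently with probability $K(x_i,x_j)=\exp(-|x_i-x_j|^2)$. Only the adjacency matrix $A$ is observed. Exact recovery means returning $y$ or $-y$.

The model of Ke and Honorio is the case $\Sigma=\sigma^2I$. All parameters may depend on $n$. We assume the following throughout.

**Assumption 1.** Let $S=\Sigma+\mu\mu^\top$. For a constant $c\in(0,1)$,
$$c\le\operatorname{tr}\Sigma\le1/c,\qquad\|S\|\le n^{-c},\qquad d\le n^{1-c}.$$

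We write $L=\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le n^\delta a$ w.o.p. for every $\delta>0$. For variables with polynomially bounded moments, such bounds pass to conditional expectations by Jensen's inequality. The constant $\gamma>0$ depends only on $c$ and may decrease from line to line.

Put
$$p=e^{-2\operatorname{tr}\Sigma},\qquad\kappa=2\sqrt{\frac{np}{1-p}}\asymp\sqrt n.$$
Gaussian concentration gives
$$K(x_i,x_j)=p+O_\prec(n^{-c/2})\qquad(i\ne j).\tag{1}$$
Let $\mathrm{sc}$ be the semicircle law on $(-2,2)$. For $|t|<2$ define
$$Q_t(h)=1+(\mu-h)^\top\Sigma^{-1}(\mu-h)+\kappa^2h^\top Sh-t\kappa|h|^2,$$
$$q(t)=\min_{h\in\mathbb R^d}Q_t(h),\qquad\Gamma=\int q\,d\mathrm{sc}.$$
If $(\lambda_k,v_k)$ are the eigenpairs of $S$, define the probability measure
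$$\nu=\frac{\delta_0}{1+\mu^\top\Sigma^{-1}\mu}+\sum_k\frac{(\mu\cdot v_k)^2}{\lambda_k}\,\delta_{\kappa\lambda_k}.$$

**Lemma 1.**

(a) We have $\kappa|h|^2\le Q_0(h)/2$. The function $q$ is concave, $q\le2q(0)$, and $q(0)/2\le\Gamma\le q(0)$.

(b) Multiplying $\kappa$ by $1+o(1)$ multiplies $\Gamma$ by $1+o(1)$. Multiplying $\kappa$ by $\rho\le1$ multiplies $q(0)$ by at least $\rho^2$.

(c) $1/q(t)=\int(1-t\beta+\beta^2)^{-1}\nu(d\beta)$.

*Proof.* Write $\kappa|h|^2=\kappa h\cdot\mu-\kappa h\cdot(\mu-h)$ and apply the AM–GM inequality to each term. This gives the first claim, and hence $|Q_t-Q_0|\le|t|Q_0/2$. The function $q$ is a minimum of affine functions. The rest of (a) follows from Jensen's inequality and $\int|t|\,d\mathrm{sc}\le1$.

A relative change $o(1)$ in $\kappa$ changes $Q_t$ by $o(1)Q_0$. So it changes $q$ by a factor $1+o(1)$ on compact subsets of $(-2,2)$, and $q\le2q(0)$ handles the ends. The second part of (b) is immediate.

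For (c), call the integral $f$, and let $D=I-t\kappa S+\kappa^2S^2$. Put $h=D^{-1}\mu/f$ and $a=(\kappa^2S-t\kappa I)h$. Then $\mu\cdot a=(1-f)/f$, and
$$\Sigma a=(D-I)h-(\mu\cdot a)\mu=\mu-h.$$
Thus $h$ is a stationary point of the convex function $Q_t$, and $Q_t(h)=1+a\cdot\mu=1/f$. ∎

Further notation is local to each section.

## 3 Impossible Regime

**Theorem 1.** Under Assumption 1, suppose that $\Gamma\le(2-\varepsilon)\log n$ for a fixed $\varepsilon>0$. Then every estimator $\hat y$, even one that knows $\mu$ and $\Sigma$, satisfies $\mathbb P\{\hat y=\pm y\}\to0$.

Call a node *neutral* if its label is $0$, so that its latent vector is $N(0,\Sigma)$. We will show that making a few random nodes neutral cannot be detected. To do so, we reveal all but boundedly many coordinates of each latent vector, and bound how well the hidden coordinates can be learned.

Fix $\eta\in(0,c/4)$, sufficiently small in terms of $\varepsilon$. Let $\Omega=\Sigma^{-1}+\kappa^2S$, and note that $\Omega\succeq2\kappa I$. We first choose the hidden directions.

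**Lemma 2.** There is a $d\times k$ matrix $H$, with $k$ bounded in terms of $\eta$ and $H^\top\Omega H=I$, such that the following holds for $G=\kappa H^\top H$. The iteration
$$M^{(0)}=0,\qquad M^{(l+1)}=\big((1+5\eta)I-GM^{(l)}G\big)^{-1}$$
converges, uniformly in $n$, to a matrix $M_\eta$. For some $h=Hu$ and an absolute constant $C$,
$$|Gu|^2\le Q_0(h)\le C\Gamma,\qquad Q_0(h)-u^\top GM_\eta Gu\le(1+C\sqrt\eta)\Gamma.$$

*Proof.* Let $V$ be spanned by the minimizers of $Q_t$ for $t$ in a finite grid containing $0$. By Lemma 1(a), $\min_VQ_t\le2q(0)$ for all $t$, and $|Q_t-Q_s|\le|t-s|Q_s/(2-|s|)$. So a grid depending only on $\eta$ ensures $\int\min_VQ_t\,d\mathrm{sc}\le(1+\eta)\Gamma$. Let the columns of $H$ be an $\Omega$-orthonormal basis of $V$. Then $0\preceq G\preceq I/2$.

The iterates are continuous scalar functions of $G$. They increase to
$$M_\eta=2\Big((1+5\eta)I+\sqrt{(1+5\eta)^2I-4G^2}\Big)^{-1},$$
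and the convergence is uniform by Dini's theorem. At $\eta=0$ this formula gives $M_0=\int(I-tG)^{-1}d\mathrm{sc}$. We have $M_0\succeq I$, $M_0^{-1}=I-GM_0G$, and $\|M_\eta-M_0\|\le C\sqrt\eta$.

With $\ell=H^\top\Sigma^{-1}\mu$, we have $Q_t(Hu)=Q_0(0)-2\ell\cdot u+u^\top(I-tG)u$. The minimizer is $u_t=(I-tG)^{-1}\ell$. Take $u=\int u_t\,d\mathrm{sc}=M_0\ell$. Then
$$Q_0(h)-u^\top GM_0Gu=Q_0(0)-\ell^\top M_0\ell=\int\min_VQ_t\,d\mathrm{sc}\in[0,(1+\eta)\Gamma].$$
In particular $|Gu|^2\le Q_0(h)$. By convexity,
$$Q_0(h)\le\int Q_0(Hu_t)\,d\mathrm{sc}\le\int\frac{2q(0)}{1-|t|/2}\,d\mathrm{sc}\le C\Gamma.\qquad∎$$

The degree of a node carries information about $|x|^2$. We hide one more coordinate to absorb this information. Put $\rho=\eta/4$, $\tau=n^\eta$ and $\Lambda=H^\top\Sigma^{-1}H+\eta I$. Generate a latent vector with label $y_0\in\{0,\pm1\}$ as
$$x=y_0\mu+z+z'+Hw+gm.\tag{2}$$
Here $z\sim N(0,\rho\Sigma)$, $w\sim N(0,\Lambda^{-1})$ and $g\sim N(0,\rho)$ are independent, and
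$$m=\frac{\tau\,\Omega^{-1}z}{\kappa\,z^\top\Omega^{-1}z}\quad\text{if }\kappa^2z^\top\Omega^{-1}z\ge\tau^2,\qquad m=0\quad\text{otherwise}.$$
Given $(z,w,g)$, the vector $z'$ is centered Gaussian with covariance $(1-\rho)\Sigma-\rho mm^\top-H\Lambda^{-1}H^\top$. This matrix is positive semidefinite. Indeed, $m^\top\Omega m\le1$ gives $mm^\top\preceq\Sigma$, and $H\Lambda^{-1}H^\top\preceq\Sigma/(1+\eta)$.

Call a vector $v$ *short* if $\kappa^2v^\top Sv\prec1$ and $\kappa|v|^2\prec1$. The vectors $h$, $m$ and the columns of $H$ are short. If $v$ is short and independent of $x$, then $\kappa v\cdot x\prec1$.

**Lemma 3.** W.o.p. $\kappa m\cdot z=\tau$. Also $\kappa m\cdot(x-z)\prec1$, and $\kappa m\cdot v\prec1/\tau$ for every deterministic short $v$.

*Proof.* The variable $\kappa^2z^\top\Omega^{-1}z$ is a weighted chi-square with weights in $[0,\rho]$. Let $s_j$ be the eigenvalues of $\Sigma$. By rank-one interlacing, the weights sum to at least
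$$\rho\Big(\sum_j\frac{\kappa^2s_j^2}{1+\kappa^2s_j^2}-1\Big).$$
This is $\gtrsim n^c$. If the eigenvalues above $1/\kappa$ carry half the trace, there are $\gtrsim n^c$ of them. Otherwise the remaining ones contribute $\gtrsim\kappa^2/d$, by Cauchy–Schwarz. Chi-square concentration gives the first claim.

The second claim holds because $x-z$ is independent of $z$. For the third, $\kappa^2z^\top\Omega^{-1}v$ has variance at most $\kappa^2v^\top\Omega^{-1}v\le\kappa|v|^2$. ∎

We now define an oracle system. It has $N\le2n$ nodes with independent uniform signs as labels, and a fixed number $k_0$ of neutral nodes. Draw $s$ uniformly from $[0,1/L]$, and *pin* each node independently with probability $1-e^{-s}$. The data $\mathcal D_N$ consist of:

- the number $s$, the graph, and all labels;
- the latent vectors of the neutral nodes;
- the pair $(z_j,z_j')$ for every other node;
- the remaining coordinates $\zeta_j=(w_j,g_j)$ of the pinned nodes.

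These systems are nested as $N$ grows.

Add a test node with an independent latent vector $x$, of any label, and let $a$ be its row of edge indicators. Let $P$ be the law of $a$ given $(x,\mathcal D_N)$. Let $\bar P$ be the product law with the same marginals, namely $p_j(x)=\mathbb E[K(x,x_j)\mid x,\mathcal D_N]$.

The next lemma combines pinning [Montanari, 2008, Coja-Oghlan et al., 2018] with the erasure comparison of Polyanskiy and Wu [2017]. We need an error close to $1/n$, because we will apply the lemma to rare events.

**Lemma 4.** The expected squared Hellinger distance between $P$ and $\bar P$ is at most $n^{-1+5\eta}$ for large $n$.

*Proof.* Let $b_j=y_j\mu+z_j+z_j'$, with $b_j=x_j$ for neutral nodes. Lemma 3 gives $K(x,x_j)-K(x,b_j)\prec\tau/\kappa$. Clip each $K(x,x_j)$ to within $\Delta=n^{-1/2+1.1\eta}$ of $K(x,b_j)$, and then to $[p/2,(1+p)/2]$. This changes $P$ and $\bar P$ by $O(n^{-D})$ in expected total variation, for every $D$. We may therefore work with the clipped probabilities.

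All mutual informations below are conditional on $(x,\mathcal D_N)$. For two laws of $\zeta_l$, the resulting means of $a_l$ differ by at most $2\Delta$ times their total variation distance. By Pinsker's inequality, the channel $\zeta_l\to a_l$ therefore contracts relative entropy by a factor $\chi=C\Delta^2$. So $I(U;a_l)\le\chi I(U;\zeta_l)$ for every Markov chain $U\to\zeta_l\to a_l$.

Let $T$ contain each node independently with probability $\chi$. Apply the last inequality conditionally, replacing one coordinate at a time. This gives $I(a_j;a_{<j})\le I(a_j;\zeta_T\mid T)$.

Let $\mathcal I(s)=\sum_jI(a_j;\zeta)$ at pinning parameter $s$. Revealing $\zeta_T$ changes $s$ to $s+\chi'$, where $\chi'=-\log(1-\chi)$. By the chain rule,
$$\mathbb E[D_{KL}(P\|\bar P)\mid s]=\sum_jI(a_j;a_{<j})\le\mathcal I(s)-\mathcal I(s+\chi').$$
Since $\mathcal I(0)\le Cn\Delta^2$, the average over $s$ is at most $L\chi'\mathcal I(0)\le CLn\Delta^4$. Relative entropy dominates squared Hellinger distance. ∎

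Define
$$\hat x_j=\mathbb E[x_j\mid\mathcal D_N],\qquad C_j^N=\operatorname{Cov}(w_j\mid\mathcal D_N),\qquad\hat M_N=\frac1N\sum_{j\le N}C_j^N.$$
For deterministic short $v$ and $N\ge n$, the conditional variance formula, Lemma 3 and the law of large numbers give
$$\frac{\kappa^2}{N}\sum_j(v\cdot\hat x_j)^2=\kappa^2v^\top Sv-\kappa^2v^\top H\hat M_NH^\top v+o_P(1).\tag{3}$$
The neutral nodes contribute $O_\prec(1/n)$ to this sum.

The next lemma is a one-sided version of the cavity fixed point of low-rank matrix estimation [Lelarge and Miolane, 2019]. We derive it by the van Trees argument [Gill and Levit, 1995].

**Lemma 5.** For some $N\in[(1+\eta)n,(1+2\eta)n]$, we have $\hat M_N\succeq M_\eta-o_P(1)I$.

*Proof.* The conditional means of $w_1$ and $w_1w_1^\top$ are $L^2$-bounded martingales in $N$. So some $N$ in the given range has $\mathbb E\|C_1^{N+1}-C_1^N\|=o(1)$. By exchangeability,
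$$\mathbb E\|\hat M_{N+1}-\hat M_N\|=o(1).\tag{4}$$

Treat node $N+1$ as the test node. Let $\mathcal D'$ consist of $\mathcal D_N$ and this node's label, $z$ and $z'$. For a unit vector $e\in\mathbb R^k$, consider the vector field
$$\partial_e=e\cdot\nabla_w+\alpha\,\partial_g,\qquad\alpha=-\kappa(x-gm)\cdot He/\tau.$$
The coefficient $\alpha$ does not depend on $g$, so the field is divergence-free. Also $\alpha\prec1/\tau$. The field moves $x$ with velocity $v=He+\alpha m$, and Lemma 3 gives, w.o.p.,
$$\kappa x\cdot v=\kappa g\,m\cdot He+\alpha\kappa\,m\cdot(x-z)\prec1/\tau.$$
Since $\nabla_xK(x,x_j)=2(x_j-x)K(x,x_j)$, it follows that
$$\partial_ep_j(x)=2p\,\hat x_j\cdot He+O_\prec(1/(\kappa\tau)).$$

Draw $a$ from $\bar P$. Let $e\cdot\xi$ be $\partial_e$ of the log density of $(w,g,a)$ given $\mathcal D'$, and put $\mathcal J=\mathbb E[\xi\xi^\top\mid\mathcal D']$. Then $\mathcal J\succeq\Lambda\succeq\eta I$. By (1) and (3),
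$$\mathcal J=\Lambda+\frac Nn\big(\kappa^2H^\top SH-G\hat M_NG\big)+o_P(1)\preceq(1+5\eta)I-G\hat M_NG+o_P(1)I.$$
Exceptional events are negligible here, because $|\nabla p_j|^2\le4p_j(1-p_j)$ always holds. This inequality holds for $K$ and is preserved by averaging.

For any bounded estimator $\hat w(a,\mathcal D')$, integration by parts gives $\mathbb E[(\hat w-w)\xi^\top\mid\mathcal D']=I$. By Cauchy–Schwarz, its conditional mean squared error matrix is at least $\mathcal J^{-1}$. Apply this to the true posterior mean, truncated at norm $L$. Lemma 4 transfers the bound from $\bar P$ to $P$ with error $o(1)$ in $L^1$. The test node is pinned with probability $o(1)$, so
$$\mathbb E[C_{N+1}^{N+1}\mid\mathcal D']\succeq\mathcal J^{-1}-o_P(1)I.\tag{5}$$

Suppose inductively that $\hat M_N\succeq M^{(l)}-o_P(1)I$. Then the right side of (5) is at least $M^{(l+1)}-o_P(1)I$. Let $\Phi(M)$ be the positive part of $M^{(l+1)}-M$. It is bounded and Lipschitz on positive semidefinite matrices. Exchangeability gives
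$$\mathbb E\langle\Phi(\hat M_{N+1}),\hat M_{N+1}\rangle=\mathbb E\langle\Phi(\hat M_{N+1}),C_{N+1}^{N+1}\rangle.$$
The covariance matrices are bounded in $L^2$. So (4) and (5) yield
$$\mathbb E\langle\Phi(\hat M_N),\hat M_N\rangle\ge\mathbb E\langle\Phi(\hat M_N),M^{(l+1)}\rangle-o(1).$$
This says that $\mathbb E\|\Phi(\hat M_N)\|_F^2=o(1)$, which completes the induction. Now let $l\to\infty$. ∎

**Lemma 6.** Consider a graph whose nodes have known labels, with at most $k_0$ zeros and at most $(1+\eta/2)n/2$ of each sign, together with one test node. Let $Z$ be the likelihood of the graph when the test label is $0$, divided by its likelihood when the test label is $+1$. If the test label is $0$, then $Z\le n^{1-\varepsilon/5}$ with probability $1-o(1)$, uniformly over the known labels.

*Proof.* Take $N$ from Lemma 5. Let $P_0,P_+$ be the laws of $(\mathcal D_N,a)$ for the two test labels. Define $\bar P_0,\bar P_+$ in the same way using the product law.

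Write the neutral test vector as $x=z+z''+gm$, where $z''=z'+Hw$. Given $z$, the covariance of $z''$ is at least $\Sigma/(1+\eta)$. Consider the volume-preserving map
$$z''\mapsto z''+h-\mu,\qquad g\mapsto g+\alpha,\qquad\alpha=-\frac{\kappa}{2\tau}\big(2(z+z'')\cdot h+|h|^2\big)\prec\frac1\tau.$$
With label $+1$, the new coordinates give the position $x'=x+h+\alpha m$. Lemma 3 shows that $\kappa(|x'|^2-|x|^2)\prec1/\tau$. Therefore
$$p_j(x')-p_j(x)=2p\,h\cdot\hat x_j+O_\prec(1/(\kappa\tau)).$$

Let $\Theta$ be the logarithm of the ratio of two joint densities of the coordinates and the row. The numerator uses $\bar P_0$ at the old coordinates, and the denominator uses $\bar P_+$ at the new ones. Under $\bar P_0$, the variable $\Theta$ is the sum of a Gaussian log-likelihood ratio, conditionally independent Bernoulli log-likelihood ratios, and an $O_\prec(1/\tau)$ term from $g$. The conditional variances are $O_P(L)$. Computing the means with (3) gives
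$$\Theta\le\frac{1+2\eta}{2}\Big[(\mu-h)^\top\Sigma^{-1}(\mu-h)+\kappa^2h^\top Sh-u^\top G\hat M_NGu\Big]+o_P(L).$$
By Lemmas 2 and 5, $\Theta\le(1-\varepsilon/3)L$ with probability $1-o(1)$, for small $\eta$.

The change of variables gives $\mathbb E[e^{-\Theta}\mid\mathcal D_N,a]=d\bar P_+/d\bar P_0$. By Markov's inequality, $d\bar P_0/d\bar P_+\le Ln^{1-\varepsilon/3}$ with $\bar P_0$-probability $1-o(1)$.

By Lemma 4, the event $\{dP_+/d\bar P_+<1/2\}$ has $\bar P_+$-probability $O(n^{-1+5\eta})$. Its $\bar P_0$-probability is thus at most
$$o(1)+O(Ln^{5\eta-\varepsilon/3})=o(1).$$
Lemma 4 also shows that $P_0$ and $\bar P_0$ are $o(1)$-close in total variation. Hence $dP_0/dP_+\le n^{1-\varepsilon/4}$ with $P_0$-probability $1-o(1)$.

With probability $1-o(1)$ the oracle system has enough nodes of each label. The graph in the statement is then obtained by discarding data, and $1/Z$ is a conditional expectation of $dP_+/dP_0$. One more application of Markov's inequality finishes the proof. ∎

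*Proof of Theorem 1.* Fix balanced labels on $[n]$, of which fewer than $k_0$ have been replaced by zero. We claim that making a uniformly chosen positive node neutral changes the law of the graph by $o(1)$ in total variation.

Append $\lfloor\eta n/4\rfloor$ positive nodes. For a positive node $i\le t$, let $Z_{i,t}$ be the likelihood ratio for making $i$ neutral, based on the graph on $[t]$. Let $\mathbb E_i$ denote expectation when $i$ is neutral. Under this law, $1/Z_{i,t}$ is a martingale in $t$. So
$$\Psi(t)=-\mathbb E_i\log(1/Z_{i,t}+1/n)$$
is nondecreasing. It does not depend on $i$, and it lies in $[-1,L]$. Hence there is a window $\mathcal W$ of $\lfloor n^{1-\varepsilon/10}\rfloor$ consecutive appended nodes on which $\Psi$ increases by $o(1)$. Let $t_*$ be its last node.

For $i\in\mathcal W$, put $r=(1/Z_{i,t_*}+1/n)/(1/Z_{i,i}+1/n)$. Then
$$\mathbb E_i[r-1-\log r]=\Psi(t_*)-\Psi(i)=o(1),$$
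so $r\to1$ in probability. By Lemma 6, also $Z_{i,i}/Z_{i,t_*}\to1$ in probability when $i$ is neutral. Under the original law it follows that
$$\mathbb E|Z_{i,t_*}-Z_{i,i}|=2\,\mathbb E_i(1-Z_{i,i}/Z_{i,t_*})_+=o(1).$$

Under the original law, $Z_{i,i}$ has conditional mean one given the graph on $[i-1]$. By Lemma 6, truncating it at $n^{1-\varepsilon/5}$ changes it by $o(1)$ in $L^1$. The average over $\mathcal W$ of the truncated martingale differences has variance at most $n^{1-\varepsilon/5}/|\mathcal W|=o(1)$. Therefore
$$\frac1{|\mathcal W|}\sum_{i\in\mathcal W}Z_{i,t_*}\to1\quad\text{in }L^1.$$
By exchangeability, the same holds for every set of $|\mathcal W|$ positive nodes in $[t_*]$. By convexity, it holds for the average over all positive nodes in $[n]$. Restricting the graph to $[n]$ proves the claim. Negative nodes are handled symmetrically.

Apply the claim repeatedly to make $j$ random positive nodes and $j$ random negative nodes neutral, with $k_0=2j$. Given the modified labels, $y$ is uniform over $\binom{2j}{j}$ vectors and is independent of the modified graph. Every estimator thus succeeds in the original model with probability at most $\binom{2j}{j}^{-1}+o(1)$. Since $j$ is arbitrary, the theorem follows. ∎

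## 4 Polynomial-Time Regime with Semidefinite Programming and Spectral Filtering

We classify each node with a rule learned from the other nodes. This hold-out scheme is standard for the SBM [Mossel et al., 2016, Gao et al., 2017]. Fix the node to be classified. Split the others into three blocks $B_0,B_1,B_2$ of size $\lfloor n/L^{0.01}\rfloor$ and a remainder $B_3$. The algorithm has three steps:

1. Use $B_0$ to remove the nonlinearity of the kernel.
2. Use $B_1$ and $B_2$ to label almost all of $B_3$, by a semidefinite program.
3. Use $B_3$ to learn a linear classifier with risk at most about $1/\Gamma$.

We condition on $y$. The labels in each block sum to $O_\prec(\sqrt n)$.

### 4.1 Linearizing the graph

Let $A_0$ be the adjacency matrix on $B_0$, and let $\hat p$ be its edge density. Put $\vartheta=2\sqrt{\hat p/(1-\hat p)}$. Let $\Phi$ invert $A_0$ on its eigenvalues above $10\sqrt n$ and vanish on the other eigenvectors. For $i\notin B_0$, let $A_i$ be the vector of edge indicators from $i$ to $B_0$. For distinct $i,j\notin B_0$ define
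$$\hat K_{ij}=A_i^\top\Phi A_j,\qquad Y_{ij}=\frac\vartheta2\Big(\log\hat K_{ij}+\frac{A_{ij}}{\hat K_{ij}}-1\Big),\qquad Y_{ii}=0.$$
This is a Nyström estimate of the kernel, followed by one Newton step for its logarithm. If any step of the algorithm is undefined, it returns arbitrary labels.

Let $\mathcal F$ be generated by all latent vectors and all edge indicators that involve $B_0$.

**Lemma 7.** We can write
$$Y_{ij}=\vartheta\,x_i\cdot x_j+b_i+b_j'+W_{ij}+R_{ij}$$
with the following properties.

(a) $W$ is symmetric with zero diagonal. W.o.p., given $\mathcal F$, its entries above the diagonal are independent, centered and $O(1)$, with variance $1+O(n^{-\gamma})$.

(b) $R_{ij}\prec n^{-1/2}$ and $\|R\|\prec n^{1/2-\gamma}$.

(c) If $w$ is determined by the latent vectors and edges among nodes other than $i$, then $\sum_{j\ne i}R_{ij}w_j\prec n^{-\gamma}|w|$.

*Proof.* Let $\varphi$ be the feature map of Lemma 12, so that $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$. It has unit norm and is $\sqrt2$-Lipschitz. Write $\varphi_i=\varphi(x_i)$ and $K_{ij}=K(x_i,x_j)$. Let $F$ be the operator with columns $\varphi_l$, $l\in B_0$.

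W.o.p. $A_0=F^*F+W_0$ with $\|W_0\|\le5\sqrt n$. Since $\operatorname{tr}F^*F\le n$, the rank of $\Phi$ is at most $\sqrt n$. Let $\Pi=\Phi A_0$ and $T=F\Phi F^*-I$. Substituting $F^*F=A_0-W_0$, and using $TF=F(\Pi-I)-F\Phi W_0$, gives
$$\|\Phi\|\lesssim n^{-1/2},\quad\|F\Phi\|\lesssim n^{-1/4},\quad\|F^*F\Phi\|+\|T\|\lesssim1,\quad\|TF\|\lesssim n^{1/4}.\tag{6}$$
Also $\|FF^*-\mathbb EFF^*\|_{HS}\prec\sqrt n$. So, for a fresh $x$ of either label and simultaneously for all $f$,
$$n\,\mathbb E_x\langle\varphi(x),f\rangle^2\prec|F^*f|^2+\sqrt n\,|f|^2.\tag{7}$$

Condition on the latent vectors and edges within $B_0$. Write $A_i=F^*\varphi_i+\xi_i$. Given $x_i$, the coordinates of $\xi_i$ are independent, centered and bounded. The error $E_{ij}=\hat K_{ij}-K_{ij}$ satisfies
$$E_{ij}=\langle\varphi_i,f_j\rangle+\xi_i\cdot\psi_j,\qquad f_j=T\varphi_j+F\Phi\xi_j,\qquad\psi_j=\Phi A_j.$$
By (6), the rank bound and the Hanson–Wright inequality,
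$$|f_j|\prec1,\qquad|F^*f_j|\prec n^{1/4},\qquad|\psi_j|\prec n^{-1/4}.$$
Then (7) and Lemma 12 give $E_{ij}\prec n^{-1/4}$. Moreover,
$$\Big\|\sum_jf_j\otimes f_j\Big\|\prec\sqrt n,\qquad\Big\|\sum_j\psi_j\psi_j^\top\Big\|\prec1.\tag{8}$$
The means obey these bounds by (6) and (7). The centered sums obey them in Hilbert–Schmidt norm, because the summands are independent.

Let $w$ be as in (c), with $\|w\|_\infty\le1$. Expand
$$\sum_{j\ne i}w_jE_{ij}^2=\langle\varphi_i,U_1\varphi_i\rangle+2\langle\varphi_i,U_2\xi_i\rangle+\xi_i^\top U_3\xi_i.$$
The operators $U_1,U_2,U_3$ do not depend on node $i$. By (8), their norms are $\prec n^{1/2}$, $\prec n^{1/4}$ and $\prec1$. The trace norm of $U_3$ is $\prec n^{1/2}$.

The first term is an $O_\prec(\sqrt n)$-Lipschitz function of $x_i$. As $\|S\|\le n^{-c}$, it lies within $O_\prec(n^{1/2-c/2})$ of a number that depends on neither $x_i$ nor $y_i$. The second term is $\prec n^{1/4}$. By Hanson–Wright and (1), the third equals $p(1-p)\operatorname{tr}U_3+O_\prec(n^{1/2-\gamma})$.

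Let $m_j\prec n^{-1/2}$ be the mean of $E_{ij}^2$ over a fresh positive node $i$. We have shown that
$$\sum_{j\ne i}w_j(E_{ij}^2-m_j)\prec n^{1/2-\gamma}.\tag{9}$$

Taylor expansion gives
$$\log\hat K_{ij}+\frac{K_{ij}}{\hat K_{ij}}-1=\log K_{ij}+\frac{E_{ij}^2}{2p^2}+O_\prec(n^{-1/2-\gamma}).$$
Set
$$W_{ij}=\frac{\vartheta(A_{ij}-K_{ij})}{2\hat K_{ij}},\qquad b_i=-\frac\vartheta2|x_i|^2,\qquad b_j'=b_j+\frac{\vartheta m_j}{4p^2},$$
and let $R$ be the remainder. Part (a) and the entrywise bound in (b) follow. From (9),
$$\sum_{j\ne i}R_{ij}w_j\prec n^{1/2-\gamma}\|w\|_\infty.$$

Apply this with $w_j=R_{i'j}$ for $j\notin\{i,i'\}$. The off-diagonal entries of $RR^\top$ are then $\prec n^{-\gamma}$, and its diagonal entries are $\prec1$. This proves (b).

For (c), scale $w$ so that $|w|=\sqrt n$, and split its entries at height $n^{\gamma/2}$. The last display handles the small entries. The large entries have $\ell^1$ norm at most $n^{1-\gamma/2}$, so the entrywise bound handles them. ∎

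Let $B$ be $B_1$ or $B_3$, and let $N=|B|$. Let $X$ have rows $x_j$, $j\in B$, with mean $\bar x$. In matrix formulas, $y$ denotes the labels on $B$. Define
$$J=I-\mathbf 1\mathbf 1^\top/N,\qquad\kappa_B=\vartheta\sqrt N,\qquad Y_B=\frac{J(Y_{ij})_{i,j\in B}J}{\sqrt N},\qquad D=\frac{\kappa_B}{N}JXX^\top J.$$
Then $Y_B=D+J(W+R)J/\sqrt N$, and $\|Y_B-D\|\le2+o(1)$ w.o.p.

For $w\perp\mathbf 1$ and $i\notin B\cup B_0$, define the observable score
$$T_i(w)=\frac1{\sqrt N}\sum_{j\in B}\Big(Y_{ij}-\frac1N\sum_{l\in B}Y_{lj}\Big)w_j.$$
Put $a(w)=\kappa_BX^\top w/N$, so that $JXa(w)=Dw$. By Lemma 7,
$$T_i(w)=a(w)\cdot(x_i-\bar x)+\frac1{\sqrt N}\sum_{j\in B}(W_{ij}+R_{ij})w_j+O\Big(\frac{|w|}{\sqrt N}\Big).\tag{10}$$

Since $d\le n^{1-c}$, the singular value bounds for Gaussian matrices give, uniformly in $s\in\mathbb R$ and $a\in\mathbb R^d$,
$$\frac{|J(sy+Xa)|^2}{N}=(1+O_\prec(n^{-\gamma}))\big[(s+a\cdot\mu)^2+a^\top\Sigma a\big],\qquad a\cdot\bar x\prec n^{-\gamma}\sqrt{a^\top Sa}.\tag{11}$$
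Let $\mathcal U$ be spanned by $Jy$ and the columns of $JX$. By (11) and Cauchy–Schwarz, all $v\in\mathcal U$ satisfy $\|v\|_\infty\prec\sqrt{d/n}\,|v|$.

Define $\nu_B,q_B,\Gamma_B$ using $\kappa_B$ in place of $\kappa$. Ridge regression gives the identity
$$\frac\omega N\langle Jy,(\omega+D)^{-1}Jy\rangle=\min_a\Big\{\frac{|J(y-Xa)|^2}{N}+\frac{\omega|a|^2}{\kappa_B}\Big\}.$$
Combining it with (11), we obtain, uniformly for $1\le\omega\le4$,
$$\frac1N\langle Jy,(\omega+D)^{-1}Jy\rangle=\int\frac{\nu_B(d\beta)}{\omega+\beta}+O_\prec(n^{-\gamma}).\tag{12}$$

### 4.2 Initial labels

The label vector need not be close to any single eigenvector. We search the leading eigenspace for a direction whose scores are close to $\pm1$. Davis et al. [2021] use fourth moments for this purpose in observed mixtures. We use a sum-of-squares relaxation in the style of Barak et al. [2014].

Take $B=B_1$. Let $U,\Lambda$ contain the eigenvectors and eigenvalues of $Y_B$ with eigenvalue at least $L^{1/3}$, and let $r$ be their number. For $i\in B_2\cup B_3$, define $u_i\in\mathbb R^r$ by
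$$\alpha\cdot u_i=T_i(\sqrt N\,U\Lambda^{-1}\alpha)\qquad(\alpha\in\mathbb R^r).$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $\alpha$ of degree at most four. It must satisfy $\tilde{\mathbb E}1=1$, and also $\tilde{\mathbb E}f^2\ge0$ and $\tilde{\mathbb E}[(|\alpha|^2-1)f]=0$ whenever $\deg f\le2$. Solve the semidefinite program
$$\min_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\,\frac1N\sum_{i\in B_2}\big((\alpha\cdot u_i)^2-1\big)^2.\tag{13}$$
Let $\hat\alpha$ be a top unit eigenvector of $\tilde{\mathbb E}\alpha\alpha^\top$. Set $\hat y_j=\operatorname{sign}(\hat\alpha\cdot u_j)$ for $j\in B_3$.

**Lemma 8.** Suppose $\Gamma\ge L$. With probability $1-O(n^{-10})$, one of $\pm\hat y$ agrees with $y$ on all but an $L^{-100}$ fraction of $B_3$.

*Proof.* Since $\operatorname{tr}D\lesssim\sqrt N$, we have
$$r^2\lesssim NL^{-2/3}.\tag{14}$$

Lemma 1 gives $q_B(0)\gtrsim L^{0.99}$. Note that $(1+\beta^2)^{-1}\asymp(1+\beta)^{-1}-(2+\beta)^{-1}$ for $\beta\ge0$. So (12) implies
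$$\min_w\big(|Jy-Dw|^2+|w|^2\big)=\langle Jy,(1+D^2)^{-1}Jy\rangle\lesssim NL^{-0.99}.$$
As $\|(I-UU^\top)D\|\lesssim L^{1/3}$, the distance from $Jy$ to the range of $U$ is $O(s\sqrt N)$, where $s=L^{-0.16}$.

Define the $d\times r$ matrix $V$ by $V\alpha=a(\sqrt N\,U\Lambda^{-1}\alpha)$. Then $\|JXV/\sqrt N-U\|\lesssim L^{-1/3}$. By (11),
$$\|V^\top SV-I\|\lesssim s^2,\qquad0\le1-\mu^\top V(V^\top SV)^{-1}V^\top\mu\lesssim s^2.$$
The second quantity is the least mean squared error in predicting a label linearly from $V^\top x$. Thus $V^\top\mu=(1+O(s^2))e$ for a unit vector $e$, and
$$\|(V^\top\Sigma V)^{1/2}-(I-ee^\top)\|\lesssim s.$$

Write $V^\top x_i=y_i\big(V^\top\mu+(V^\top\Sigma V)^{1/2}g_i\big)$ with independent standard Gaussian vectors $g_i$. Put $z_i=y_i(e+(I-ee^\top)g_i)$. By (10), $u_i-z_i$ is a sum of four terms:

1. a vector of norm $O(s)$;
2. a matrix of norm $O(s)$ applied to $y_ig_i$;
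3. $\Lambda^{-1}U^\top$ applied to row $i$ of $W$;
4. $\Lambda^{-1}U^\top$ applied to row $i$ of $R$.

For a family $v=(v_i)_{i\in B_2}$, define
$$\|v\|_*^4=\tilde{\mathbb E}\frac1N\sum_i(\alpha\cdot v_i)^4.$$
Cauchy–Schwarz for $\tilde{\mathbb E}$ shows that $\|\cdot\|_*$ is a seminorm, and that
$$\tilde{\mathbb E}\frac1N\sum_i\big((\alpha\cdot u_i)^2-(\alpha\cdot z_i)^2\big)^2\le\|u-z\|_*^2\,\|u+z\|_*^2.\tag{15}$$

We claim that $\|u-z\|_*^4\lesssim L^{-0.3}$, simultaneously for all pseudo-expectations. For terms 1 and 4, use
$$\|v\|_*^4\le\max_i|v_i|^2\,\Big\|\frac1N\sum_iv_iv_i^\top\Big\|.$$
This gives $O(s^4)$ and $O_\prec(n^{-\gamma})$, respectively.

For terms 2 and 3, regard $v_iv_i^\top-\mathbb Ev_iv_i^\top$ as a vector in $\mathbb R^{r^2}$. We condition on the data in $B_0\cup B_1$, and for term 3 also on $\mathcal F$. These vectors are independent. By Hanson–Wright, their covariance has norm $O(s^4)$, and their squared length is $O(s^4(r+L)^2)$ with probability $1-n^{-20}$. Also $\|\mathbb Ev_iv_i^\top\|\lesssim s^2$. Matrix Chernoff and (14) give
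$$\|v\|_*^4\lesssim s^4\big(1+(r+L)^2L/N\big)\lesssim L^{-0.3},$$
which proves the claim.

Evaluation at $\alpha=e$ is feasible in (13), and $(e\cdot z_i)^2=1$. By (15), the optimum is $O(L^{-0.15})$. The optimizer therefore has $\|u\|_*\lesssim1$. Using (15) again,
$$\tilde{\mathbb E}\frac1N\sum_i\big((\alpha\cdot z_i)^2-1\big)^2\lesssim L^{-0.15}.\tag{16}$$

We next use the small-ball method [Koltchinskii and Mendelson, 2015]. For symmetric $M$, the variable $z_i^\top Mz_i$ is a Gaussian polynomial of degree at most two, with variance $2(\|M\|_F^2-(e^\top Me)^2)$. By hypercontractivity and Paley–Zygmund, it is at least half a standard deviation away from any given $t$ with constant probability. These events form a class of VC dimension $O(r^2)=o(N)$. So, with probability $1-n^{-20}$, for all $M$ and $t$,
$$\frac1N\sum_i(z_i^\top Mz_i-t)^2\gtrsim\|M\|_F^2-(e^\top Me)^2.$$

This is an inequality between quadratic forms in $(M,t)$. We may therefore apply $\tilde{\mathbb E}$ with $M=\alpha\alpha^\top$ and $t=1$. With (16), this gives
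$$\tilde{\mathbb E}(e\cdot\alpha)^2\ge\tilde{\mathbb E}(e\cdot\alpha)^4\ge1-O(L^{-0.15}).$$
Hence $|\hat\alpha-e|^2\lesssim L^{-0.15}$, after a choice of sign.

The vector $\hat\alpha$ does not depend on $B_3$. For $j\in B_3$, (10) and Lemma 7(c) write $\hat\alpha\cdot u_j-y_j$ as $o(1)$ plus a Gaussian term and a term from $W$. Each of the two terms is conditionally independent across $j$ and sub-Gaussian with variance proxy $O(L^{-0.15})$. Each exceeds $1/3$ in absolute value with probability smaller than any power of $1/L$. Hoeffding's inequality for the number of exceedances finishes the proof. ∎

### 4.3 The optimal filter

Now take $B=B_3$, so that $\Gamma_B=(1+o(1))\Gamma$. For the analysis, choose the global sign so that $\hat y$ is close to $y$.

Let $\mathcal T$ be the set of multiples of $2^{-\lceil\log_2L\rceil}$ in $[3,4]$. For $t\in[3,4]$, define $\omega_t>1$ by $\omega_t+1/\omega_t=t$, and put $w_t=(t+Y_B)^{-1}J\hat y$. Solve the convex program
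$$\min_\theta\ \Big|\sum_{t\in\mathcal T}\theta_t\omega_tw_t\Big|^2\quad\text{subject to}\quad\sum_t\theta_t=1,\quad\sum_t|\theta_t|\le L.\tag{17}$$
Set $w=\sum_t\theta_tw_t$. The held-out node $i$ receives the label $\operatorname{sign}T_i(w)$. With $a=a(w)$, define the risk
$$\mathcal R(w)=(1-a\cdot\mu)^2+a^\top\Sigma a+|w|^2/N.$$

**Lemma 9.** Suppose $\Gamma\ge L$, and fix $\eta>0$. With probability $1-O(n^{-10})$,
$$\mathcal R(w)\le\frac{1+\eta}{\Gamma}+L^{-2},\qquad\|w\|_\infty\le\sqrt N\,L^{-2}.$$

*Proof.* We first show that the objective in (17) measures the risk. Put $\bar W=JWJ/\sqrt N$, and define
$$w_t^\circ=(t+\bar W+D)^{-1}Jy,\qquad v_t=Jy-Dw_t^\circ\in\mathcal U.$$
Both $(t+\bar W+D)^{-1}$ and $D(t+\bar W+D)^{-1}$ have bounded norm. So $|v_t|\lesssim\sqrt N$, and Lemmas 7(b) and 8 give
$$|w_t-w_t^\circ|+|D(w_t-w_t^\circ)|\lesssim\sqrt N\,L^{-50}.\tag{18}$$

We have $w_t^\circ=(t+\bar W)^{-1}v_t$. Apply Lemma 11 conditionally on $\mathcal F$, to $\mathcal U$ enlarged by the $j$th column of $J$. This gives
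$$(w_t^\circ)_j=(v_t)_j/\omega_t+O_\prec(n^{1/2-\gamma})\prec n^{1/2-\gamma}.$$
Together with (18), it proves the bound on $\|w\|_\infty$. Lemma 11 also gives
$$\langle v_t,v_s\rangle=(\omega_t\omega_s-1)\langle w_t^\circ,w_s^\circ\rangle+O_\prec(n^{1-\gamma}).$$
Multiply by $\theta_t\theta_s$ and sum. For every feasible $\theta$,
$$|Jy-Dw|^2+|w|^2=\Big|\sum_t\theta_t\omega_tw_t\Big|^2+O(NL^{-40}).\tag{19}$$
By (11), the left side is $(1+o(1))N\mathcal R(w)$.

Next we compute the objective. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Lemma 11 gives $|\omega_t\Pi w_t^\circ-v_t|\prec n^{1/2-\gamma}$. Equivalently, $(\omega_t+D)\Pi w_t^\circ$ is within this distance of $Jy$. By (12),
$$\frac{\langle Jy,w_t^\circ\rangle}{N}=\int\frac{\nu_B(d\beta)}{\omega_t+\beta}+O_\prec(n^{-\gamma}).$$
Partial fractions and $\int(t+x)^{-1}\mathrm{sc}(dx)=1/\omega_t$ give
$$\frac1{\omega_t+\beta}=\int\frac{\mathrm{sc}(dx)}{(t+x)(1-\beta x+\beta^2)}+\mathbf 1_{\beta>1}\frac{1-\beta^{-2}}{t+\beta+1/\beta}.$$
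Integrate against $\nu_B$ and use Lemma 1(c). We obtain a finite measure $\bar\nu$ on $[-2,\infty)$ such that
$$\int\frac{\nu_B(d\beta)}{\omega_t+\beta}=\int\frac{\bar\nu(dx)}{t+x},\qquad\bar\nu(dx)=\frac{\mathrm{sc}(dx)}{q_B(x)}\ \text{ on }(-2,2).\tag{20}$$

The resolvent identity now gives
$$\frac{\langle w_t^\circ,w_s^\circ\rangle}{N}=\int\frac{\bar\nu(dx)}{(t+x)(s+x)}+O_\prec(n^{-\gamma}).$$
When $|s-t|<n^{-\gamma/2}$, we use Lipschitz continuity and decrease $\gamma$. Set $F_\theta(x)=\sum_t\theta_t\omega_t/(t+x)$. Then
$$\frac1N\Big|\sum_t\theta_t\omega_tw_t\Big|^2=\int F_\theta^2\,d\bar\nu+O(L^{-40}),\qquad\int F_\theta\,d\mathrm{sc}=\sum_t\theta_t.\tag{21}$$

It remains to exhibit a good feasible $\theta$. Let $F_*=q_B/\Gamma_B$ on $(-2,2)$ and $F_*=0$ elsewhere. By (20),
$$\int F_*\,d\mathrm{sc}=1,\qquad\int F_*^2\,d\bar\nu=1/\Gamma_B.$$
On $(-2,2)$, the function $F_*$ is concave with values in $[0,4]$. Fix $\delta>0$. Multiply $F_*$ by a piecewise linear cutoff that equals one for $|x|\le2-2\delta$ and zero for $|x|\ge2-\delta$. The product $F_1$ is $O(1/\delta)$-Lipschitz. It therefore belongs to a compact family that does not depend on $n$.

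Put $v=1/(3+x)\in[0,1]$. The functions $(3+x)/(t+x)=1/(1+(t-3)v)$, for dyadic $t\in[3,4]$, span a dense subspace of $C[0,1]$. Indeed, their derivatives at $t=3$ give all monomials. By compactness, there is a $\theta$ with
$$|F_\theta(x)-F_1(x)|\le\frac{\delta}{3+x}\qquad(x\ge-2),$$
whose support lies in a finite set of dyadic numbers depending only on $\delta$, and whose entries are bounded in terms of $\delta$.

Subtracting (20) at $t=4$ from (20) at $t=3$ shows that $\int(3+x)^{-2}d\bar\nu\lesssim1/q_B(0)\le1/\Gamma_B$. Hence
$$\int F_\theta^2\,d\bar\nu\le\frac{1+O(\delta)}{\Gamma_B},\qquad\sum_t\theta_t=1+O(\delta).$$
After normalization, $\theta$ is feasible in (17) for large $n$. Combine this with (19) and (21), and take $\delta$ small. ∎

We can now state the guarantee for the algorithm.

**Theorem 2.** There is a polynomial-time algorithm, whose only input is $A$, with the following property. Under Assumption 1, if $\Gamma\ge(2+\varepsilon)\log n$ for a fixed $\varepsilon>0$, it returns $\pm y$ with probability $1-o(1)$.

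*Proof.* Let $\lambda=(2+\varepsilon/2)L$. By Lemma 9, $\mathcal R(w)\le1/\lambda$ with probability $1-O(n^{-10})$. In particular $a\cdot\mu=1+o(1)$ and $|w|=o(\sqrt N)$. The vector $w$ does not depend on the held-out node $i$. By (10), (11) and Lemma 7(c), w.o.p.
$$y_iT_i(w)=1+o(1)+y_i\,a\cdot(x_i-y_i\mu)+\frac{y_i}{\sqrt N}\sum_jW_{ij}w_j.$$

Since $\lambda\|w\|_\infty/\sqrt N=o(1)$, the conditional moment generating function of the last term at $-\lambda$ is at most $\exp\big((1+o(1))\lambda^2|w|^2/(2N)\big)$. The preceding term is Gaussian with variance $a^\top\Sigma a$. Chernoff's bound gives
$$\mathbb P\{y_iT_i(w)\le0\}\le e^{-(1-o(1))\lambda/2}+O(n^{-10})=o(1/n).$$

Run the procedure once for each node. Each run also labels almost all nodes correctly, with the same global sign as its output. We use these labels to align every run with the first one. A union bound finishes the proof.

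Each run consists of eigendecompositions and convex programs of polynomial size. Solving them to inverse-polynomial accuracy is sufficient. ∎

## 5 Discussion

We first specialize the threshold. If $\Sigma=\sigma^2I$ and $\Gamma\to\infty$, Lemma 1(c) gives
$$\frac1\Gamma=(1+o(1))\left(\frac{\sigma^2}{|\mu|^2}+\frac{1-p}{4np|\mu|^4}\right).$$
Under Assumption 1, the transition in the spherical model occurs when this sum equals $1/(2\log n)$. The first term is the noise of the Gaussian mixture, and the second is the noise of the edges.

For general covariance, the semicircle integral cannot be replaced by the oracle value $q(0)$.

**Proposition 1.** There are parameters satisfying Assumption 1 for which exact recovery is impossible, although each node can be classified with error $o(1/n)$ from $A$, the parameters, and the other nodes' latent vectors.

*Proof.* We first show that this oracle succeeds when $q(0)\ge(2+\varepsilon)L$. Take $B=B_3$ and
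$$a=(S+\kappa^{-2}S^{-1})^{-1}\mu,\qquad w=\frac{N}{\kappa_B}JX(X^\top JX)^{-1}a.$$
Then $w\in\mathcal U$ and $a(w)=a$. By (11) and Lemma 1(c), $\mathcal R(w)=(1+o(1))/q(0)$. The Chernoff bound in the proof of Theorem 2 applies.

Now let $\delta=1/(2.1L)$. Take $S$ diagonal with $\lambda_1=n^{-0.4}$ and $\lambda_2=1/\kappa$, and set
$$\mu=\big(\sqrt{(1-3\delta/2)\lambda_1},\ \sqrt{\delta\lambda_2},\ 0,\dots,0\big).$$
Add $\lceil\sqrt n\rceil$ equal diagonal entries so that $\Sigma=S-\mu\mu^\top$ has trace one. Since $\mu^\top S^{-1}\mu<1$, we have $\Sigma\succ0$. Lemma 1(c) gives
$$\frac1{q(t)}=\frac\delta2+\frac{\delta}{2-t}+o(\delta).$$
Thus $q(0)\sim2.1L$, while $\Gamma\sim(4\sqrt3-6)\cdot2.1L<1.95L$. Theorem 1 applies. ∎

The bisection objective can be much further from optimal.

**Proposition 2.** There are parameters satisfying Assumption 1, with $\Gamma\asymp n^{1/10}$, for which the following holds with high probability. The vector $y$ is not a minimum bisection and does not maximize $v^\top(2A-\mathbf 1\mathbf 1^\top+I)v$ over $v\in\{\pm1\}^n$. In particular, $yy^\top$ is not optimal for the SDP of Ke and Honorio [2019].

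*Proof.* Let $s=n^{-1/10}$ and $d=\lceil1/s\rceil$. Take $\Sigma=\operatorname{diag}(s,s^2,s,\dots,s)$ and $\mu=\sqrt s\,(1,1,0,\dots,0)$. Then $\nu$ has mass $(1+o(1))s$ at zero, and the rest at points of order $n^{0.4}$. So $\Gamma\asymp1/s$.

Given $x_i$, the probabilities of an edge to a positive and to a negative node have ratio
$$\exp\big(4x_i^\top(I+2\Sigma)^{-1}\mu\big)=\exp\big(4s(2y_i+g_i+o_P(1))\big),$$
where the $g_i$ are independent standard normals. The sums $\sum_jA_{ij}y_j$ are within $O_\prec(\sqrt n)=o(ns)$ of their means given $x_i$. So a constant fraction of each community has $-y_i\sum_jA_{ij}y_j\gtrsim ns$. Swapping two such nodes from opposite communities improves both objectives. ∎

In this example the within-community and between-community edge densities differ by order $n^{-1/10}$. A later version of the preprint of Ke and Honorio states that a difference of order at least $\sqrt{\log n/n}$ suffices for a bisection SDP. Proposition 2 shows that this statement needs a further hypothesis.

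The bound (14) explains the absence of a hard phase. Constant edge density keeps $\operatorname{tr}S$ bounded, so only $o(\sqrt n)$ directions can lie far above the noise. When $\Gamma\ge\log n$, these directions contain almost all of the label vector. Fourth moments suffice in that dimension, so our result does not conflict with the conjecture of Davis et al. [2021].

Our theorems do not cover fixed dimension, sparse graphs, $d>n^{1-c}$, or the window $\Gamma=(2+o(1))\log n$. It would also be interesting to know whether a hard phase appears with three communities, where the fourth moment need not identify the informative direction.

## 6 Appendix

We state the published results used above, and then derive two consequences.

**Lemma 10** (Standard inequalities). Constants may depend on the bounds on the variables.

(a) *Hanson–Wright* [Vershynin, 2018]. If $\xi$ has independent centered coordinates that are bounded or standard Gaussian, then
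$$\mathbb P\{|\xi^\top M\xi-\mathbb E\xi^\top M\xi|>s\}\le2\exp\big(-c'\min(s^2/\|M\|_F^2,\ s/\|M\|)\big).$$

(b) *Matrix Chernoff* [Tropp, 2012]. Let $M_i$ be independent positive semidefinite matrices of size at most $n^2$, with $\|M_i\|\le b$. With probability $1-n^{-20}$, $\|\sum M_i\|\le C(\|\sum\mathbb EM_i\|+b\log n)$.

(c) *VC inequality* [Boucheron et al., 2013]. For $N$ i.i.d. samples and a class of VC dimension $v$, all empirical frequencies are within $C\sqrt{(v+\log n)/N}$ of their means with probability $1-n^{-20}$.

(d) *Convex concentration* [Boucheron et al., 2013]. A convex $1$-Lipschitz function of independent bounded variables differs from its median by more than $s$ with probability at most $4e^{-c's^2}$.

(e) *Hypercontractivity* [Janson, 1997]. If $f=\sum_kf_k$ is a Gaussian Hermite expansion and $r\ge2$, then $\|f\|_r^2\le\sum_k(r-1)^k\|f_k\|_2^2$.

(f) *Isotropic law* [Bloemendal et al., 2014, Theorem 2.15 and (2.33)]. Let $W'$ be an $N\times N$ symmetric matrix with independent centered entries of variance $1/N$ and size $O(N^{-1/2})$. W.o.p. $\|W'\|\le2+o(1)$. For each deterministic unit vector $u$ and $t\in[3,4]$,
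$$\langle u,(t+W')^{-1}u\rangle=1/\omega_t+O_\prec(N^{-1/2}).$$

**Lemma 11** (Isotropic law on a subspace). Let $N\asymp n$, let $W$ be an $N\times N$ matrix as in Lemma 7(a), and put $\bar W=JWJ/\sqrt N$. Fix a subspace of $\mathbf 1^\perp$ of dimension $O(n^{1-c})$. Uniformly over its unit vectors $u,v$ and over $s,t\in[3,4]$,
$$\langle u,(t+\bar W)^{-1}v\rangle=\frac{\langle u,v\rangle}{\omega_t}+O_\prec(n^{-\gamma}),$$
$$\langle(t+\bar W)^{-1}u,(s+\bar W)^{-1}v\rangle=\frac{\langle u,v\rangle}{\omega_t\omega_s-1}+O_\prec(n^{-\gamma}).$$

*Proof.* Rescale the entries of $W/\sqrt N$ to have variance exactly $1/N$, and add independent signs times $N^{-1/2}$ on the diagonal. This changes the matrix by $O_\prec(n^{-\gamma})$ in norm. Call the result $W'$, and let $G=(t+W')^{-1}$.

On $\{\|W'\|\le2.5\}$, the map $W'\mapsto\langle u,Gu\rangle$ is convex and $4$-Lipschitz. Extend it to a convex Lipschitz function on all symmetric matrices. By (f), its median is within $n^{-1/3}$ of $1/\omega_t$. By (d), it deviates from its median by more than $n^{-c/4}$ with probability at most $4\exp(-c'n^{1-c/2})$.

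Enlarge the subspace by $\mathbf 1$. Take a union bound over a $1/4$-net of its unit sphere and a fine grid of $t$. This proves the first estimate for $G$. On $\mathbf 1^\perp$, the resolvent of $JW'J$ is $G-G\mathbf 1\mathbf 1^\top G/(\mathbf 1^\top G\mathbf 1)$, so the estimate passes to $\bar W$.

The second estimate follows from the resolvent identity and
$$\frac{1/\omega_t-1/\omega_s}{s-t}=\frac1{\omega_t\omega_s-1}.$$
For $|s-t|<n^{-\gamma/2}$, use Lipschitz continuity and decrease $\gamma$. ∎

**Lemma 12** (Tails of kernel functions). Let $\mathcal H=L^2(N(0,2I_d))$ and $\varphi(x)(\omega)=\cos(\omega\cdot x)+\sin(\omega\cdot x)$. Then $\langle\varphi(x),\varphi(x')\rangle=K(x,x')$. Suppose Assumption 1 holds, $x\sim N(\pm\mu,\Sigma)$, and $f\in\mathcal H$ is independent of $x$. If $|f|\prec1$ and $\mathbb E_x\langle f,\varphi(x)\rangle^2\prec n^{-1/2}$, then $\langle f,\varphi(x)\rangle\prec n^{-1/4}$.

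*Proof.* The first claim follows from the Gaussian characteristic function. Write $x=\pm\mu+\Sigma^{1/2}g$, and let $\sum_kf_k$ be the Hermite expansion of $\langle f,\varphi(x)\rangle$ in $g$. Put $\mathcal N(b)=\sum_kb^k\|f_k\|_2^2$.

For the function $e^{i\omega\cdot x}$, the corresponding sum is $e^{(b-1)\omega^\top\Sigma\omega}$. By the Minkowski and Cauchy–Schwarz inequalities, for fixed $b$ and large $n$,
$$\mathcal N(b)\le4|f|^2\,\mathbb E_\omega e^{b\,\omega^\top\Sigma\omega}\le C_b|f|^2.$$
Fix $r\ge2$ and $\delta\in(0,1)$. Hypercontractivity and Hölder's inequality give
$$\|\langle f,\varphi(x)\rangle\|_r^2\le\mathcal N(r-1)\le\mathcal N(1)^{1-\delta}\,\mathcal N\big((r-1)^{1/\delta}\big)^\delta\prec n^{-(1-\delta)/2}.$$
Markov's inequality finishes the proof, since $r$ and $\delta$ are arbitrary. ∎
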